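# On the Distance to Uniform Convergence for Dependent Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary ergodic process and a countable class of functions with integrable envelope, the asymptotic overfit equals the accuracy with which the class can be bracketed by a uniformly convergent class, provided the brackets may depend on arbitrarily many consecutive observations. When that number is bounded, the relation fails for every absolutely regular process with nonatomic marginal: there are $[0,1]$-valued classes with overfit arbitrarily close to 0 and bracketing error arbitrarily close to 1. For these processes no Borel function of the class, and hence no Borel estimator, distinguishes the classes that are near uniform convergence from those that are far from it.

*Key words:* uniform convergence, asymptotic overfit, bracketing, absolutely regular processes, coupling, Borel separation.

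## 1 Introduction

A class of functions may fail to obey the uniform law of large numbers and yet fail only slightly. Let $\{X_i\}$ be a stationary ergodic process on a standard Borel space, with marginal distribution $P$, and let $\mathcal F$ be a countable class with integrable envelope. Then

$$\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)-Pf\Big|\longrightarrow \eta(\mathcal F)\qquad\text{a.s.}\tag{1}$$

for a constant $\eta(\mathcal F)$, the *asymptotic overfit*. The class is *uniformly convergent* if $\eta(\mathcal F)=0$. Nobel and Dembo (1990) show that $\eta(\mathcal F)$ bounds the limiting excess risk of empirical risk minimization. They also show that for absolutely regular processes it can be estimated within a factor of two.

A classification problem suggests how small positive overfit might arise. One often replaces each loss function $f$ by a better behaved surrogate lying above or below it. Suppose that the surrogates form a uniformly convergent class, and that each $f$ lies between two of them whose expectations are within $r$ of $Pf$. Then $\eta(\mathcal F)\le r$. This is the quantitative form of Proposition 2 of Nobel and Dembo. We ask whether small overfit always comes about in this way. *Is a nearly uniformly convergent class near a uniformly convergent class?*

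Earlier work gives an affirmative answer under a stronger hypothesis. Suppose that for a uniformly bounded class the i.i.d. deviations in (1) become small uniformly over all distributions. The class then has finite dimension at a small scale (Bartlett and Long (1998); see Aiyer et al. (2026) for the exact equivalence). Van Handel (2013), extending Adams and Nobel (2012), showed that such a class is covered by finitely many narrow brackets. For a single distribution, Talagrand (1987) characterized the failure of uniform convergence by shattering on a set of positive measure. His theorem does not address approximation, and to our knowledge the question above has not been considered.

Two negative results are related in spirit. Alon et al. (2021) found a partial concept class of V-C dimension one with no total extension of finite dimension; see also Bourneuf et al. (2026). That obstruction is invisible to a fixed distribution, since the class of Alon et al. lives on a countable set, where every bounded class is uniformly convergent. In Banach space theory, Astala and Tylli (1990) showed that the distance to the weakly compact sets is not equivalent to another natural measure of weak noncompactness.

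In Section 2 we define the distance $\rho_k(\mathcal F)$ to uniform convergence, using brackets that depend on $k$ consecutive observations. A short argument shows that $\rho_k(\mathcal F)$ decreases to $\eta(\mathcal F)$ as $k\to\infty$ (Theorem 1).

Our main result (Theorem 2) concerns fixed $k$. For every absolutely regular process and every $\epsilon>0$,

$$\sup\{\rho_k(\mathcal F):\ \mathcal F\text{ is }[0,1]\text{-valued},\ \eta(\mathcal F)\le\epsilon\}=c,\tag{2}$$

where $c$ is the mass of the continuous part of $P$. The supremum has the same value when no bound is placed on the overfit. No mixing rate is assumed, and the result appears to be new even for i.i.d. processes and $k=1$. Section 3 constructs the classes. Section 4 contains the coupling that handles dependence, and completes the proof.

In the last section we ask whether a better statistic could replace the overfit. For absolutely regular processes with nonatomic marginal, Theorem 3 shows that no Borel criterion separates distance near 0 from distance near 1, even among classes of sets.

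## 2 Asymptotic Overfit and Approximation by Brackets

Throughout, $\{X_i\}_{i=-\infty}^{\infty}$ is a stationary ergodic process with values in a standard Borel space $\mathcal X$ and with marginal $P$. A *class* is a countable collection of measurable real functions with an integrable envelope. Let $e_n(\mathcal F)$ be the expectation of the left side of (1). The following consequence of the subadditive ergodic theorem is Lemma 1 of Nobel and Dembo (1990), and goes back to Steele (1978).

**Lemma A.** *The limit in (1) exists almost surely, and $\eta(\mathcal F)=\lim_n e_n(\mathcal F)=\inf_n e_n(\mathcal F)$.*

For i.i.d. sampling from a distribution $\mu$ we write $e_n(\mathcal F,\mu)$ and $\eta(\mathcal F,\mu)$. We let $VC(\mu)$ denote the classes with $\eta(\mathcal F,\mu)=0$.

Fix $k\ge1$ and put $Y_i=(X_i,\dots,X_{i+k-1})$. A class of functions on $\mathcal X^k$ is called uniformly convergent if it is so for the process $\{Y_i\}$. We abbreviate $Eg(Y_0)$ to $Eg$.

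**Definition.** The *distance to uniform convergence with memory $k$*, denoted $\rho_k(\mathcal F)$, is the infimum of the numbers $r\ge0$ with the following property. There is a uniformly convergent class $\mathcal G$ on $\mathcal X^k$ that contains, for each $f\in\mathcal F$, functions $g^-$ and $g^+$ with

$$g^-(Y_0)\le f(X_0)\le g^+(Y_0)\ \text{ a.s.},\qquad Eg^+-r\le Pf\le Eg^-+r .$$

Since $\mathcal F$ is countable, nothing is lost by requiring $\mathcal G$ to be countable. The class $\mathcal G$ need not be bounded. Clearly $\rho_k$ is nonincreasing in $k$.

**Theorem 1.** *For every class $\mathcal F$ and every $k$, $\ \eta(\mathcal F)\le\rho_k(\mathcal F)\le e_k(\mathcal F)$. Consequently $\rho_k(\mathcal F)\downarrow\eta(\mathcal F)$.*

**Proof.** The first inequality follows by averaging the brackets along the sample. For the second we use the standard fact that a function differs from its $k$-step average by a coboundary. Put

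$$\bar f(x_0,\dots,x_{k-1})=\frac1k\sum_{j<k}f(x_j),\qquad D=\sup_{\mathcal F}|\bar f-Pf|,\qquad g^\pm=f(x_0)-\bar f+Pf\pm D .$$

Then $g^-\le f(x_0)\le g^+$ and $Eg^\pm=Pf\pm e_k(\mathcal F)$. The sum $\sum_{i<n}(f(X_i)-\bar f(Y_i))$ telescopes, leaving at most $2k$ terms, each bounded by a value of the envelope $F$. Hence the class $\mathcal G$ of all the functions $g^\pm$ satisfies

$$e_n(\mathcal G)\le \frac{2k\,PF}{n}+E\Big|\frac1n\sum_{i<n}D(Y_i)-ED\Big|\longrightarrow0 .\qquad\square$$

**Corollary 1.** *If $X_1$ is a measurable function of $X_0$, then $\rho_1(\mathcal F)=\eta(\mathcal F)$.*

**Proof.** Every function of $Y_0$ is then a function of $X_0$, so $\rho_k=\rho_1$. $\square$

Memory is also unnecessary under a combinatorial hypothesis. The next result is part of Theorem 1.6 of van Handel (2013). It is quoted only for comparison.

**Theorem A.** *Let $\mathcal F$ be a uniformly bounded class and let $\gamma>0$. Say that a finite set is shattered if, for some $a$, each of its subsets admits an $f\in\mathcal F$ with $f<a$ on the subset and $f>a+\gamma$ on the remaining points. If the shattered sets have bounded size, then for every $P$ and every $r>\gamma$ the class is covered by finitely many brackets of $L_1(P)$-width at most $r$.*

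In that case $\rho_1(\mathcal F)\le\gamma$ for every stationary ergodic process. We will see that a bound on the overfit alone gives no such conclusion.

## 3 The Method of Nested Sampling

The idea is as follows. Draw a large sample and surround each point by a small cell. Inside each cell draw a much larger sample, and continue. A uniformly convergent class cannot distinguish the last generation of cells from the original distribution. This requires independence only among points drawn in the same cell. We may therefore couple the samples in different cells, and we do so in such a way that a random sample seldom meets two of them.

In this section $P$ is nonatomic. Fix an integer $L\ge1$ and a number $\theta>0$, and let $\pi$ be the law of $(X_1,\dots,X_L)$. A reader interested only in i.i.d. processes and $k=1$ may take $L=1$.

A *shape* of depth $d\ge1$ is a sequence $\mathbf n=(n_1,\dots,n_d)$ of positive integers. Write $[q]=\{1,\dots,q\}$ and $I(\mathbf n)=[n_1]\times\dots\times[n_d]$. For any finite sequence $u$, let $u|m$ be its initial segment of length $m$. The *parent* of $u$ is obtained by deleting its last entry. Choose positive integers $q(\mathbf n)$ with

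$$\sum_{\mathbf n}\frac{|I(\mathbf n)|^2}{q(\mathbf n)}\le\theta .\tag{3}$$

We need a standard consequence of Lyapunov's convexity theorem.

**Lemma B.** *Given finitely many finite nonatomic measures on $\mathcal X$ and an integer $q\ge1$, there is a measurable partition of $\mathcal X$ into $q$ sets, each carrying the fraction $1/q$ of every one of the measures.*

It follows that there are measurable maps

$$\xi^j_{\mathbf n}:\mathcal X\to[q(\mathbf n)]^{I(\mathbf n)},\qquad 1\le j\le L,\quad \mathbf n\text{ a shape},$$

such that the random words $\xi^j_{\mathbf n}(X_j)$ are independent and uniformly distributed. To see this, enumerate the pairs $(j,\mathbf n)$ and choose the maps in turn. The words already chosen generate a finite partition of $\mathcal X^L$. Apply Lemma B to the measures $\pi(C\cap\{v_j\in\cdot\,\})$, where $C$ runs over its cells. These measures are dominated by $P$ and so are nonatomic.

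A *table* for $\mathbf n$ is a matrix $U$, indexed by $I(\mathbf n)\times I(\mathbf n)$ and with entries in $[q(\mathbf n)]$, such that

$$U(u,u')=U(u',u)\quad\text{whenever $u$ and $u'$ have different parents.}\tag{4}$$

An *array* $\mathbf U$ of shape $\mathbf n=(n_1,\dots,n_d)$ consists of a table $U^j_m$ for $\mathbf n|m$, for each $j\le L$ and $m\le d$. For $u\in I(\mathbf n)$ define

$$C^j_u=\{x:\ \xi^j_{\mathbf n|m}(x)=U^j_m(u|m,\cdot)\ \text{ for }m=1,\dots,d\},$$

$$B^j(\mathbf U)=\bigcup_{u\in I(\mathbf n)}C^j_u,\qquad B(\mathbf U)=\bigcup_{j\le L}B^j(\mathbf U).$$

There are finitely many arrays of each shape. If $\mathbf U|m$ denotes the first $m$ levels of $\mathbf U$, then the sets $B(\mathbf U|m)$ decrease with $m$. In particular, by (3),

$$P(B(\mathbf U))\le P(B(\mathbf U|1))\le Ln_1/q(n_1)\le L\theta .\tag{5}$$

Our first lemma says that a sample rarely visits any of these sets, once finitely many parent shapes are excluded. Recall that a stationary process is *absolutely regular* if $\beta(s)\to0$. Here $\beta(s)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge s}$ and the product of their laws. Total variation, written $\|\cdot\|$, means the supremum over events.

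**Lemma 1.** *Let $Q_n$ be the empirical measures of a stationary absolutely regular process with marginal $Q\ll P$, and let $\delta>0$. There is a finite set $\mathbb S$ of shapes, closed under nonempty initial segments, with the following property. If $\mathcal B$ is the family of sets $B(\mathbf U)$ whose shape has depth at least two and has its parent outside $\mathbb S$, then*

$$\sup_{B\in\mathcal B}Q(B)\le\delta,\qquad \limsup_{n\to\infty}E\sup_{B\in\mathcal B}Q_n(B)\le\delta .$$

**Proof.** Let $N$ be the set of pairs $(x,y)$ such that, for some $j$ and some $\mathbf n\notin\mathbb S$, the words $\xi^j_{\mathbf n}(x)$ and $\xi^j_{\mathbf n}(y)$ have a letter in common. Then

$$(P\times P)(N)\le L\sum_{\mathbf n\notin\mathbb S}|I(\mathbf n)|^2/q(\mathbf n).$$

Since $Q\times Q\ll P\times P$, we can choose $\mathbb S$ so that $(Q\times Q)(N)\le(\delta/L)^2$.

Let $\mathbf U$ have shape $\mathbf n$ of depth $d\ge2$ with $\mathbf n|(d-1)\notin\mathbb S$. Then also $\mathbf n\notin\mathbb S$. Take $x\in C^j_u$ and $y\in C^j_{u'}$. If $u$ and $u'$ have the same parent, then $\xi^j_{\mathbf n|(d-1)}(x)=\xi^j_{\mathbf n|(d-1)}(y)$. Otherwise, by (4), the letter of $\xi^j_{\mathbf n}(x)$ in position $u'$ equals the letter of $\xi^j_{\mathbf n}(y)$ in position $u$. Thus $B^j(\mathbf U)\times B^j(\mathbf U)\subseteq N$, and every probability measure $\mu$ satisfies

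$$\sup_{B\in\mathcal B}\mu(B)\le L\sqrt{(\mu\times\mu)(N)} .$$

Taking $\mu=Q$ gives the first assertion. The law of two observations at lag $s$ is within $\beta(s)$ of $Q\times Q$, so $E(Q_n\times Q_n)(N)\to(Q\times Q)(N)$. The second assertion follows by taking $\mu=Q_n$ and applying Jensen's inequality. $\square$

The next fact is well known, and we include the short proof. Write $\pi_C=\pi(\cdot\mid C)$.

**Lemma 2.** *If $\mathcal H\in VC(\pi)$ and $\pi(C)>0$, then $\mathcal H\in VC(\pi_C)$.*

**Proof.** We may assume $p=\pi(C)<1$. Let $V_1,\dots,V_n$ be i.i.d. with law $\pi$, and let $N$ be the number that fall in $C$. Given the indices and values of those that do, the conditional expectation of $\sum_i(h(V_i)-\pi h)$ is

$$\sum_{i:V_i\in C}(h(V_i)-\pi_Ch)+(N-np)(\pi_Ch-\pi_{C^c}h).$$

By Lemma A, the supremum over $h$ of the modulus of the first term has expectation at least $np\,\eta(\mathcal H,\pi_C)$. For the second term the corresponding expectation is $O(\sqrt n)$. Jensen's inequality gives $p\,\eta(\mathcal H,\pi_C)\le e_n(\mathcal H,\pi)+O(n^{-1/2})$. $\square$

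**Lemma 3.** *Let $\mathcal H\in VC(\pi)$ and $\delta>0$. There is an infinite sequence $n_1,n_2,\dots$ with the following property. For every $d$ there are an array $\mathbf U$ of shape $(n_1,\dots,n_d)$ and a probability measure $\nu\ll\pi$, concentrated on $B(\mathbf U)^L$, such that*

$$\sup_{h\in\mathcal H}|\nu h-\pi h|\le\delta .$$

**Proof.** Given $n_1,\dots,n_d$, let $\mathcal P_d$ be the finite partition of $\mathcal X^L$ generated by the words $\xi^j_{(n_1,\dots,n_m)}(v_j)$ with $j\le L$ and $m\le d$. Let $\mathcal P_0$ be trivial. The cells of $\mathcal P_d$ have equal positive measure. By Lemma 2 we can choose the integers $n_d$ successively so that

$$e_{n_d}(\mathcal H,\pi_C)\le\delta2^{-d}\qquad\text{for every }C\in\mathcal P_{d-1}.$$

Now choose all the tables independently, each uniformly among the matrices satisfying (4). For $u\in I(n_1,\dots,n_d)$ the set $C_u=C^1_u\times\dots\times C^L_u$ is a cell of $\mathcal P_d$. Let $\nu_d$ be the average of the measures $\pi_{C_u}$ over these $u$. For the empty sequence put $C_\emptyset=\mathcal X^L$ and $\nu_0=\pi$.

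Fix $u$ of length $d-1$ and condition on the tables of the first $d-1$ levels. Constraint (4) pairs off entries of a table, and it never pairs two entries whose rows have the same parent. Hence the rows indexed by the children of $u$ are independent and uniform.

The cells $C_{(u,1)},\dots,C_{(u,n_d)}$ therefore have the joint law of the cells of $\mathcal P_d$ containing $n_d$ independent points drawn from $\pi_{C_u}$. Conditioning such points on their cells and using Jensen's inequality, we obtain

$$E\sup_{\mathcal H}\Big|\frac1{n_d}\sum_{i=1}^{n_d}\pi_{C_{(u,i)}}h-\pi_{C_u}h\Big|\le\delta2^{-d}.$$

Averaging over $u$ gives $E\sup_{\mathcal H}|\nu_dh-\nu_{d-1}h|\le\delta2^{-d}$. This step uses only the triangle inequality, so the dependence between different parents is harmless. Summing over the levels gives $E\sup_{\mathcal H}|\nu_dh-\pi h|\le\delta$, and some realization of the tables has the required property. $\square$

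## 4 Bounded Memory for Absolutely Regular Processes

We can now state the main result, which contains (2).

**Theorem 2.** *Let $\{X_i\}$ be stationary and absolutely regular, and let $c$ be the mass of the continuous part of its marginal $P$.*

a. *Every class of $[0,1]$-valued functions satisfies $\rho_1(\mathcal F)\le c$.*

b. *For every $k\ge1$ and $\epsilon>0$ there is a class $\mathcal F$ of $[0,1]$-valued functions with $\rho_k(\mathcal F)\ge c-\epsilon$, whose overfit is at most $\epsilon$ under every stationary absolutely regular process with marginal $Q\ll P$.*

The last clause shows that the large distance cannot be detected by changing the dependence within this family of processes, or by sampling from a small set of positive probability.

One difficulty remains. Lemma 3 concerns independent sampling, while a class that is uniformly convergent along $\{Y_i\}$ need not be so for independent copies of $Y_0$. The coboundaries in Theorem 1 provide examples. The following lemma extracts a class to which Lemma 3 does apply. Its proof combines the splitting used in Berbee's (1979) coupling with a reversible exchange of Metropolis type.

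**Lemma 4.** *Let $\{X_i\}$ be stationary and absolutely regular. Fix $k,L,M\ge1$, let $V=(X_1,\dots,X_L)$ have law $\pi$, and put $J=\{1-M-k,\dots,L+M\}$. There is a random element $R'$ with law $\pi$, defined jointly with the process, such that $\Pr\{R'\ne V\}\le6\beta(M)$ and the following holds. For every uniformly convergent class $\mathcal G$ on $\mathcal X^k$, the functions*

$$\psi_g(v)=E\Big[\sum_{i\in J}g(Y_i)\,\Big|\,R'=v\Big],\qquad g\in\mathcal G,$$

*form a class in $VC(\pi)$.*

**Proof.** *A single exchange.* Let $\mathbb P$ be the law of the process. Let $O$ consist of the coordinates $X_i$ with $i\le1-M$ or $i\ge L+M$, and let $\omega$ be its law. The law of $(O,V)$ is within $2\beta(M)$ of the law that makes $V$ and the two halves of $O$ independent. The latter is within $\beta(M)$ of $\omega\times\pi$.

Hence the minimum $\lambda$ of the measures $\mathrm{Law}(O,V)$ and $\omega\times\pi$ has mass at least $1-3\beta(M)$. Let $a$ and $b$ be the densities of $\lambda$ with respect to these two measures. Both take values in $[0,1]$.

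Let $R$ have law $\pi$ and let $\Theta$ be uniform on $[0,1]$, with $X$, $R$ and $\Theta$ independent. Put $\alpha(X,R)=a(O,V)\,b(O,R)$. If $\Theta>\alpha$, do nothing. If $\Theta\le\alpha$, interchange $V$ and $R$, and redraw the coordinates lying between the block and $O$ from their conditional law given $O$ and the new block. Call the result $(X',R')$.

On the event $\{\Theta\le\alpha\}$ the triple $(O,V,R)$ has the subprobability law

$$b(o,v)\,b(o,r)\,\omega(do)\,\pi(dv)\,\pi(dr),$$

which is symmetric in $v$ and $r$. On this event the remaining coordinates have, both before and after the exchange, their conditional law given $O$ and the current block. Therefore the exchange preserves $\mathbb P\times\pi$. By the Cauchy–Schwarz inequality the event has probability at least the square of the mass of $\lambda$, hence at least $1-6\beta(M)$. On it, $R'=V$.

Let $W$ denote the original coordinates on which the windows $Y_i$, $i\in J$, depend, and write $S_g(W)=\sum_{i\in J}g(Y_i)$. Every window altered by the exchange has its index in $J$.

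*Many exchanges.* Fix $s\ge L+2M+k$. Take independent copies $(R_t,\Theta_t)$, $1\le t\le n$, of $(R,\Theta)$, independent of $X$. For $t=1,\dots,n$ in turn, apply the exchange, shifted by $3st$, to the current path and $R_t$. Let $X'$ and $R'_1,\dots,R'_n$ be the final values. Let $W_t$ and $W'_t$ be the translates of $W$ by $3st$ in $X$ and $X'$. The coordinates within distance $s$ of $3st$ are untouched before step $t$.

Each step preserves $\mathbb P\times\pi^n$, which has three consequences.

1. The path $X'$ has law $\mathbb P$, and $R'_1,\dots,R'_n$ are i.i.d. and independent of it.
2. Each pair $(W_t,R'_t)$ has the law of $(W,R')$.
3. The vector $R'_{<t}$ is independent of the path just before step $t$ together with $R_{\ge t}$ and all later randomness. It is therefore independent of $(W_t,R'_{\ge t})$.

The difference $\sum_t(S_g(W_t)-S_g(W'_t))$ equals $\sum_i(g(Y_i)-g(Y'_i))$, where $i$ runs from $2s$ to $3sn+s$. Both paths have law $\mathbb P$ and $\mathcal G$ is uniformly convergent. For fixed $s$, the expected supremum over $g$ of the modulus of this difference is therefore $o(n)$. Conditioning on $R'_1,\dots,R'_n$ and using facts 1 and 3, we get

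$$E\sup_{\mathcal G}\Big|\frac1n\sum_{t=1}^nE[S_g(W_t)\mid R'_{\ge t}]-\pi\psi_g\Big|\longrightarrow0 .\tag{6}$$

*Removing the later blocks.* For random elements $A_1,A_2$, let $\beta(A_1;A_2)$ be the total variation distance between their joint law and the product of their laws. Since $R'_t$ is independent of $R'_{>t}$,

$$\gamma_t:=\beta\big((W_t,R'_t);R'_{>t}\big)=E\big\|\mathrm{Law}(W_t\mid R'_{\ge t})-\mathrm{Law}(W_t\mid R'_t)\big\| .$$

Let $\bar S$ be an integrable envelope of the functions $S_g$, and put $\tau(\kappa)=E[\bar S;\bar S>\kappa]$. Splitting according to whether $\bar S\le\kappa$, and using fact 2, gives

$$E\sup_{\mathcal G}\big|E[S_g(W_t)\mid R'_{\ge t}]-\psi_g(R'_t)\big|\le2\kappa\gamma_t+2\tau(\kappa).\tag{7}$$

It remains to bound the average of the $\gamma_t$. The decision to exchange depends on the whole path, but it can be predicted locally. Put $\alpha_s=E[\alpha\mid X_{-s},\dots,X_s,R]$ and $\delta_s=E|\alpha-\alpha_s|$. By martingale convergence, $\delta_s\to0$.

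Let $\Delta_t$ indicate that the tests $\Theta_t\le\alpha$ and $\Theta_t\le\alpha_s$ disagree at step $t$, so that $E\Delta_t=\delta_s$. Write $\Delta=(\Delta_1,\dots,\Delta_n)$ and

$$Z_t=(X_{3st-s},\dots,X_{3st+s},R_t,\Theta_t).$$

The pair $(W_t,R'_t)$ is a function of $(Z_t,\Delta_t)$. So it agrees with a function of $Z_t$ outside an event of probability $\delta_s$, and $R'_{>t}$ is a function of $(Z_{>t},\Delta)$. Moreover $\beta(Z_t;Z_{>t})\le\beta(s)$. The triangle inequality and Pinsker's inequality give

$$\gamma_t\le2\delta_s+\beta\big(Z_t;(Z_{>t},\Delta)\big)\le2\delta_s+\beta(s)+\sqrt{\tfrac12\,\mathrm I(Z_t;\Delta\mid Z_{>t})},$$

where $\mathrm I$ is conditional mutual information. By the chain rule these informations sum to at most the entropy of $\Delta$. That entropy is at most $nH(\delta_s)$, with $H$ the binary entropy function in natural units. Hence

$$\frac1n\sum_{t=1}^n\gamma_t\le2\delta_s+\beta(s)+\sqrt{H(\delta_s)/2}.\tag{8}$$

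Combining (6), (7) and (8) yields

$$\eta(\{\psi_g\},\pi)\le2\kappa\Big(2\delta_s+\beta(s)+\sqrt{H(\delta_s)/2}\Big)+2\tau(\kappa).$$

The functions $\psi_g$ have the integrable envelope $E[\bar S\mid R']$ and do not depend on $s$ or $\kappa$. Let $s\to\infty$ and then $\kappa\to\infty$. $\square$

Suppose for the moment that $P$ is nonatomic. Given $k$ and $\epsilon$, choose $M$, then $L$, then $\theta$, so that

$$6\beta(M)\le\frac\epsilon4,\qquad \frac{L}{|J|}=\frac{L}{L+2M+k}\ge1-\frac\epsilon4,\qquad L\theta\le\frac\epsilon4 .\tag{9}$$

Carry out the construction of Section 3 with these values. By (5), every set $B(\mathbf U)$ has probability at most $\epsilon/4$.

**Lemma 5.** *In this setting, let $A\subseteq\mathcal X$ be measurable and let $\mathcal G$ be a uniformly convergent class on $\mathcal X^k$. There is a sequence $n_1,n_2,\dots$ and, for each $d$, an array $\mathbf U$ of shape $(n_1,\dots,n_d)$ such that, for all $g\in\mathcal G$,*

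$$g(Y_0)\ge 1_{A\cap B(\mathbf U)}(X_0)\ \text{ a.s.}\quad\Longrightarrow\quad Eg\ge P(A)-\tfrac34\epsilon .$$

**Proof.** In the notation of Lemma 4, put

$$w(v)=\Pr\{R'=V\mid R'=v\},\qquad \chi(v)=w(v)\sum_{j\le L}1_A(v_j).$$

Then $\pi\chi\ge L(P(A)-\epsilon/4)$. Apply Lemma 3, with $\delta=\epsilon/8$, to the class consisting of $\chi$ and the functions $\psi_g$. Let $\mathbf U$ and $\nu$ be the resulting array and measure at depth $d$.

If $g$ satisfies the hypothesis, then all the terms $g(Y_i)$ are almost surely nonnegative. Keeping only those with $1\le i\le L$, on the event $\{R'=V\}$, we find

$$\psi_g(v)\ge w(v)\sum_{j\le L}1_{A\cap B(\mathbf U)}(v_j)\qquad\pi\text{-a.e.}$$

The right side equals $\chi$ on $B(\mathbf U)^L$, so $\nu\psi_g\ge\nu\chi$. Thus

$$|J|\,Eg=\pi\psi_g\ge\nu\psi_g-\delta\ge\nu\chi-\delta\ge\pi\chi-2\delta,$$

and the conclusion follows from (9). $\square$

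**Proof of Theorem 2.** (a) Let $D$ be the set of atoms of $P$. Take $g^-=f1_D$ and $g^+=f1_D+1_{D^c}$, whose expectations differ by $c$. If $P_n$ is the empirical measure, the deviations of these functions are bounded by

$$|P_n(D^c)-P(D^c)|+\sum_{x\in D}|P_n\{x\}-P\{x\}| .$$

This tends to zero in mean, by the ergodic theorem and dominated convergence.

(b) Assume first that $P$ is nonatomic. Fix a measurable set $A$ and an integer $K\ge1/\epsilon$. Let $\mathcal F$ consist of the functions

$$f_{\mathbf U}=1_A\cdot\frac1K\sum_{d=1}^K1_{B(\mathbf U|d)},$$

where $\mathbf U$ runs over all arrays of depth $K$. We have $f_{\mathbf U}\ge1_{A\cap B(\mathbf U)}$ and $Pf_{\mathbf U}\le\epsilon/4$. Lemma 5, applied at depth $K$ to any class of brackets, shows that

$$\rho_k(\mathcal F)\ge P(A)-\epsilon .$$

Now consider a stationary absolutely regular process with marginal $Q\ll P$. Given $\delta>0$, take $\mathbb S$ and $\mathcal B$ from Lemma 1. For an array $\mathbf U$ of shape $\mathbf n$, let $m$ be the largest index with $\mathbf n|m\in\mathbb S$, or $m=0$ if there is none. Let $h$ be obtained from $f_{\mathbf U}$ by keeping only the terms with $d\le m$. As $\mathbf U$ varies, $h$ ranges over a finite set. Moreover

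$$0\le f_{\mathbf U}-h\le\frac1K+1_B ,$$

where $B=B(\mathbf U|(m+2))\in\mathcal B$ if $m+2\le K$, and $B$ is empty otherwise. Therefore

$$|Q_nf_{\mathbf U}-Qf_{\mathbf U}|\le|Q_nh-Qh|+\frac1K+Q_n(B)+Q(B).$$

By the ergodic theorem and Lemma 1, the overfit is at most $1/K+2\delta$. As $\delta$ is arbitrary, it is at most $\epsilon$. Taking $A=\mathcal X$ settles the nonatomic case.

In general, set $\bar X_i=(X_i,\zeta_i1_D(X_i))$, where the $\zeta_i$ are i.i.d. uniform on $[0,1]$ and independent of the process. The new process is stationary and absolutely regular, and its marginal $\bar P$ is nonatomic. Apply the construction to it with $A=D^c\times\{0\}$, so that $\bar P(A)=c$.

The resulting functions vanish off $A$, so their values at $\bar X_i$ depend only on $X_i$. Brackets for $\{X_i\}$ are also brackets for $\{\bar X_i\}$, which gives $\rho_k\ge c-\epsilon$. Any absolutely regular process with marginal $Q\ll P$ can be randomized on $D$ in the same way, and its marginal is then absolutely continuous with respect to $\bar P$. This gives the bound on the overfit. $\square$

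**Corollary 2.** *Let $P$ be nonatomic and let $\mathcal F$ be the class of Theorem 2(b). Suppose that a uniformly convergent class on $\mathcal X^k$ contains, for each $f\in\mathcal F$, a function $g$ with $|f(X_0)-g(Y_0)|\le r$ a.s. Then $r\ge(1-\epsilon)/2$.*

**Proof.** The functions $g\pm r$ show that $\rho_k(\mathcal F)\le2r$. $\square$

The constant function $1/2$ achieves $r=1/2$. So no uniformly convergent class approximates $\mathcal F$ in the supremum norm appreciably better than a single constant does.

## 5 Empirical Determination of the Distance

Theorem 2 shows that an estimate of $\eta(\mathcal F)$, however accurate, does not provide an estimate of $\rho_k(\mathcal F)$. One might hope to repair this with a more elaborate statistic, for instance one that performs nested sampling itself. We show that this is impossible, even when the law of the process is known.

Identify the subclasses of a countable class $\mathcal C$ with the points of $\{0,1\}^{\mathcal C}$, given the product topology. The overfit is a Borel function of the subclass, since it is formed from countable suprema, expectations and a limit.

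A *tree* is a set of finite sequences of positive integers that is closed under initial segments. Trees also carry the product topology. We use the following classical fact (Kechris (1995), Theorem 27.1).

**Lemma C.** *The set of trees that have an infinite branch is not Borel.*

**Theorem 3.** *Let $\{X_i\}$ be stationary and absolutely regular with nonatomic marginal, and let $k\ge1$ and $0<\epsilon<1/2$. There is a class $\mathcal C$ of indicator functions with $\eta(\mathcal C)\le\epsilon$ such that no Borel subset of $\{0,1\}^{\mathcal C}$ contains every subclass with $\rho_1\le\epsilon$ and excludes every subclass with $\rho_k\ge1-\epsilon$.*

**Proof.** Use the parameters (9), and let $\mathcal C$ consist of the indicators of the sets $B(\mathbf U)$ of depth at least two. Given $\delta>0$, take $\mathbb S$ and $\mathcal B$ from Lemma 1 for the process $\{X_i\}$. Each of these sets either belongs to $\mathcal B$ or lies in one of the finitely many sets $B(\mathbf U|1)$ whose shape is in $\mathbb S$. All the sets involved have probability at most $\epsilon/4$. Hence $\eta(\mathcal C)\le\epsilon/2+\delta$, and so $\eta(\mathcal C)\le\epsilon$.

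Say that a shape $(n_1,\dots,n_d)$ *escapes* a tree $T$ if $d\ge2$ and there is no $(t_1,\dots,t_d)\in T$ with $t_i\le n_i$ for all $i$. Let $\mathcal C_T$ consist of the indicators of the sets $B(\mathbf U)$ whose shape escapes $T$. Whether a given shape escapes depends on finitely many coordinates of $T$, so the map $T\mapsto\mathcal C_T$ is Borel.

Suppose that $T$ has no infinite branch. Let $\mathcal G$ be a uniformly convergent class of brackets for $\mathcal C_T$ with memory $k$, and take $n_1,n_2,\dots$ from Lemma 5 with $A=\mathcal X$. The members of $T$ dominated coordinatewise by this sequence form a finitely branching tree with no infinite branch. By König's lemma that tree is finite, so $(n_1,\dots,n_d)$ escapes $T$ for large $d$.

Lemma 5 then provides a member of $\mathcal C_T$, of expectation at most $\epsilon/4$, whose upper bracket has expectation at least $1-3\epsilon/4$. Thus $\rho_k(\mathcal C_T)\ge1-\epsilon$.

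Suppose instead that $T$ has an infinite branch $t_1,t_2,\dots$. Let $\mathcal G$ consist of the zero function and the indicators of all sets $B(\mathbf U)$ whose shape $(n_1,\dots,n_m)$, of any depth $m\ge1$, satisfies $n_m<t_m$. A shape that escapes $T$ has an initial segment of this kind. So every member of $\mathcal C_T$ lies between zero and a member of $\mathcal G$ of expectation at most $\epsilon/4$.

Each sequence, including the empty one, is the parent of only finitely many of the shapes used in $\mathcal G$. Hence, for every $\delta$, all but finitely many of the sets used in $\mathcal G$ belong to $\mathcal B$, and Lemma 1 gives $\eta(\mathcal G)\le2\delta$. Thus $\mathcal G$ is uniformly convergent and $\rho_1(\mathcal C_T)\le\epsilon$.

The inverse image of a separating Borel set under $T\mapsto\mathcal C_T$ would therefore be exactly the set of trees with an infinite branch. This contradicts Lemma C. $\square$

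**Corollary 3.** *In the setting of Theorem 3, there is no sequence of jointly Borel tests $\phi_n(\mathcal F;X_0,\dots,X_{n-1})\in\{0,1\}$, defined for $\mathcal F\subseteq\mathcal C$, that tends in probability to 0 whenever $\rho_1(\mathcal F)\le\epsilon$ and to 1 whenever $\rho_k(\mathcal F)\ge1-\epsilon$.*

**Proof.** The set $\{\mathcal F:E\phi_n\to0\}$ would be a separating Borel set. $\square$

We close by noting what remains open. By Corollary 1, overfit and distance coincide for deterministic processes. By Theorem 2, they can be as far apart as possible for absolutely regular processes with nonatomic marginal. We do not know how to characterize the ergodic processes for which small overfit implies small $\rho_1$.
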